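# On the Set Covering Polytope: The Bounds Attainable by Lifting and Row Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Ng showed that deleting rows and then lifting sequentially generates the set covering facets with coefficients in {0,1,2} from inequalities in three variables. We show that no constant-factor approximation of the set covering polytope can be obtained in this way, even with a much stronger procedure. We allow a starting inequality with $s$ nonzero coefficients, any one subset of the rows, variables fixed at 0 or 1, and extreme liftings of $b$ variables at a time. On suitable matrices with at most $n$ columns, and possibly exponentially many rows, all the resulting inequalities together leave an integrality gap of $\Omega(\log(n/(sb)))$. For $b=1$ and $s\ge3$ they imply all valid inequalities with nonnegative integer coefficients and right-hand side at most 3, while at right-hand side 4 the worst-case loss is exactly $4/3$. Without row deletion, for fixed $s\ge 2$, $b=1$ and $m$ rows, the worst-case loss at right-hand side 2 is $2-\Theta(\log\log m/\log m)$.

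## 1. Introduction

Let $A$ be an $m\times n$ 0-1 matrix without zero rows, and let $c>0$. Lower bounds on
$$z_I:=\min\{cx\mid Ax\ge1,\ x\in\{0,1\}^n\}$$
are commonly found by taking
$$P(A):=\{x\in[0,1]^n\mid Ax\ge 1\}$$
and adding inequalities valid for its integer hull $P_I(A)$. A standard source of such inequalities is lifting [5, 11, 15]. One fixes most variables, finds a *seed* inequality in the others, and then releases the fixed variables.

Balas and Ng [3] characterized the facets of $P_I(A)$ with coefficients in {0,1,2}. In [4] they showed that sequential lifting from three-variable seeds misses some of these facets, but reaches all of them if rows of $A$ may first be deleted. Coefficients in {0,1,2,3} were studied by Sánchez-García, Sobrón and Vitoriano [12] and by Saxena [13]. At the other extreme, Balas and Zemel [5] obtain all facets by complementing and by lifting arbitrarily many variables at once.

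Here we ask how much of $P_I(A)$ the method of [4] can recover. A missing facet may be nearly implied by inequalities that are not missing, so we follow Goemans [8] and compare bounds. Let $z(s,b)$ be the bound given by all inequalities obtained from seeds with at most $s$ nonzero coefficients, by row deletion, complementing, and lifting at most $b$ variables at a time.

We first define this class and identify a substructure on which lifting is weak (Section 2). We then prove our main result: $z_I/z(s,b)$ can be $\Omega(\log(n/(sb)))$ (Section 3). Next we determine the first right-hand side at which sequential lifting with row deletion loses strength, and the exact loss there (Section 4). Finally, we measure what row deletion contributes in the setting of [4] (Section 5).

Lower bounds for covering problems are known for lift-and-project operators [2] and for lattice-free cuts [6]. They concern a limited number of rounds, whereas exact lifting solves an integer program at each step and can remove a gap of order $n$ with a single inequality (Example 3.1). We know of no earlier lower bound on the gap left by lifting combined with row deletion.

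## 2. Lifted Inequalities and Blocks

Let $M$ and $N$ index the rows and columns of $A$. We identify rows and 0-1 vectors with their supports, and write $x(U)=\sum_{j\in U}x_j$. A set *covers* a family if it meets every member. For $S\subseteq M$, $A_S$ is the submatrix with rows $S$.

An inequality is **$(s,b)$-lifted** if the following procedure can produce it.

*Step 0.* Choose $S\subseteq M$, $\bar x\in\{0,1\}^N$, and a partition $N_0,B_1,\dots,B_L$ of $N$ with $|B_\ell|\le b$. Put $N_\ell=N_0\cup B_1\cup\dots\cup B_\ell$. Let $F_\ell$ be the set of covers of $A_S$ that agree with $\bar x$ outside $N_\ell$.

*Step 1.* Choose a seed $\sum_{j\in N_0}\alpha_jx_j\ge\beta$ that is valid on $F_0$ and holds with equality at some point of $F_0$. Its coefficients are nonnegative reals, at most $s$ of them positive. The columns with these positive coefficients are the *seed columns*.

*Step 2.* For $\ell=1,\dots,L$, choose $(\alpha_j)_{j\in B_\ell}$ to be a vertex of the polyhedron of all values for which
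$$\sum_{j\in N_0}\alpha_jx_j+\sum_{j\in N_\ell\setminus N_0}\alpha_j(x_j-\bar x_j)\ge\beta$$
is valid on $F_\ell$. Write the last of these inequalities as $\alpha x\ge\alpha_0$.

For $b=1$, Step 2 is ordinary sequential up- and down-lifting. For $b>1$ it is simultaneous lifting by extreme points, as in [15]. The procedure of [4, Theorem 4.5] is a special case with $s=3$, $b=1$ and $\bar x=0$. Each inequality may use its own $S$, but $S$ stays fixed during its derivation. We set
$$z(s,b):=\min\{cx\mid x\in P(A),\ x\text{ satisfies all }(s,b)\text{-lifted inequalities}\}.$$

Call a cover $x$ of $A_S$ *tight* if $\alpha x=\alpha_0$. Given that $\alpha x\ge\alpha_0$ is valid for $P_I(A_S)$, the equality condition of Step 1 and the vertex condition of Step 2 say exactly that

(L1) $F_0$ contains a tight cover;

(L2) for each $\ell\ge1$, the restrictions of $x-\bar x$ to $B_\ell$, over all tight $x\in F_\ell$, span $\mathbf R^{B_\ell}$.

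Every $j\notin N_0$ is absent from some tight cover, by (L1) if $\bar x_j=0$ and by (L2) if $\bar x_j=1$. Adding $j$ to that cover shows that $\alpha_j\ge0$. Thus $\alpha\ge0$ and $\alpha_0\ge0$.

Our examples use the familiar substitution of one set system for a variable of another. Let $\mathcal E$ be a family of nonempty subsets of $Y\subseteq N$. We call $(Y,\mathcal E)$ a *block* of a matrix if the rows meeting $Y$ are exactly
$$R\cup E,\qquad R\in\mathcal R,\ E\in\mathcal E,$$
for some family $\mathcal R$ of subsets of $N\setminus Y$. A set covers these rows if and only if it covers $\mathcal R$ or covers $\mathcal E$.

If $|\mathcal R|=1$, *the block survives every row deletion*, with $\mathcal E$ replaced by a possibly empty subfamily. This lets us treat all choices of $S$ at once.

**Theorem 2.1.** *Let $\alpha x\ge\alpha_0$ be $(s,b)$-lifted using the rows $S$, and let $(Y,\mathcal E)$ be a block of $A_S$ containing no seed column. Let $Z=\{j\in Y\mid\alpha_j=0\}$, and let $v$ be the least $\alpha$-weight of a cover of $\mathcal E$.*

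(i) *There is $B\subseteq Y$ with $|B|\le b$ such that $Z\cup B$ covers $\mathcal E$.*

(ii) *If $b=1$, then $\alpha_j\in\{0,v\}$ for all $j\in Y$. Consequently $\sum_{j\in Y}\alpha_jy_j\ge\eta v$ whenever $y\ge0$ and $y(E)\ge\eta$ for all $E\in\mathcal E$.*

**Example 2.1.** Let $X=\{1,2,3\}$, and let $Y_1,Y_2,Y_3$ be disjoint triples of further columns. Take the nine rows $(X\setminus\{i\})\cup E$, where $E$ is a pair in $Y_i$, and start from $x(X)\ge2$ with $\bar x=0$. Lifting each triple simultaneously can give it the coefficients $(\frac12,\frac12,\frac12)$. Lifting its columns one by one gives $(0,1,1)$. By (ii), deleting rows cannot make sequential lifting spread the weight $v$ over several columns.

*Proof of Theorem 2.1.* Put $f(x)=\sum_{j\in Y}\alpha_jx_j$, and let $x$ be tight. If $x$ covers $\mathcal R$, it remains a cover when its columns in $Y$ are removed, so $f(x)=0$. Otherwise those columns cover $\mathcal E$ and can be replaced by a cheapest cover of $\mathcal E$, so $f(x)=v$. Hence

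(2.1) every tight $x$ has $f(x)\in\{0,v\}$, and covers $\mathcal E$ if $f(x)>0$.

Both assertions are clear if $Z=Y$. Otherwise let $\ell$ be the first stage at which a column of $Y$ receives a positive coefficient, and put $B=B_\ell\cap Y$.

The quantity $\sum_{j\in B}\alpha_j(x_j-\bar x_j)$ vanishes at the tight cover given by (L1). By (L2), it is nonzero at some tight cover in $F_\ell$. These two covers agree outside $N_\ell$, and $\alpha$ vanishes on $Y\cap N_{\ell-1}$, so they have different values of $f$. By (2.1) we may name them $x',x''$ so that $f(x')=0$ and $f(x'')=v>0$.

Every $j\in Y\setminus N_\ell$ with $\bar x_j=1$ belongs to $x'$, and so has $\alpha_j=0$. Therefore all columns of $x''$ in $Y$ lie in $Z\cup B$. Since $x''$ covers $\mathcal E$, this proves (i).

If $b=1$, the single column of $B$ has coefficient $f(x'')=v$. We treat the later columns $j\in Y$ by induction. If $\bar x_j=1$, we have just seen that $\alpha_j=0$. If $\bar x_j=0$, then (L2) gives a tight cover containing $j$ whose other columns in $Y$ come earlier or are still fixed at 1. Their coefficients lie in $\{0,v\}$, so (2.1) and $\alpha_j\ge0$ give $\alpha_j\in\{0,v\}$.

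The last assertion is trivial if $v=0$. If $v>0$, some $E\in\mathcal E$ avoids $Z$, and all its columns have coefficient $v$. ∎

## 3. An Unbounded Gap

**Theorem 3.1.** *There is an absolute constant $\gamma$ such that, for all positive integers $g,s,b$, some matrix with at most $2^{\gamma g}sb$ columns and some $c>0$ satisfy*
$$z_I\ge g\cdot z(s,b).$$
*For fixed $g$ and $b$, the matrix has $O(s)$ rows and bounded row sums.*

Thus a gap of order $\log n$ remains whenever $sb\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For fixed $b$, any prescribed gap survives seeds with $\delta n$ nonzero coefficients, where $\delta>0$ depends only on the gap and on $b$.

The number of rows in the construction can be doubly exponential in $g$. In terms of $m$, for fixed $s$ and $b$, we therefore obtain only $\Omega(\log\log m)$. We do not know whether either rate is optimal.

**Example 3.1.** A large gap for $P(A)$ is not enough. Let $n=2w$, and let the rows be all sets of size $w+1$. With unit costs, the linear programming bound is below 2 and $z_I=w$. Let $\bar x$ be a set of $w$ columns containing column 1, and take $N_0=\{1\}$ with seed $x_1\ge1$. Lifting first the variables fixed at 0 and then those fixed at 1 gives $x(N)\ge w$. Hence $z(1,1)=z_I$.

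The proof uses expansion twice. One expander gives a block that is expensive to cover, although the rows meeting any $b$ of its columns are cheap. The other joins many such blocks so that any $s$ of them can be covered cheaply from outside. We begin with a standard estimate. For sets $\Gamma_i$, write $\Gamma(I)=\bigcup_{i\in I}\Gamma_i$.

**Lemma 3.2.** *Let $d\ge3$ and $K,t\ge1$ be integers, and let $\nu=30Kd^4t$. There are $K\nu$ sets $\Gamma_i\subseteq\{1,\dots,\nu\}$, each of size at most $d$, such that*

(3.1) $\quad|\Gamma(I)|\ge(d-2)|I|$ *whenever* $|I|\le t$.

*If $K=2^{d+3}$, we may also require that*

(3.2) *every set of at most $\nu/2$ elements is disjoint from $\Gamma_i$ for at least $4\nu$ indices $i$.*

*Proof.* Form each $\Gamma_i$ from $d$ independent uniform draws. If (3.1) fails for a set $I$ of size $u$, at least $2u$ of its $ud$ draws repeat an earlier one. The probability that this happens for some $I$ of size $u$ is at most
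$$\binom{K\nu}{u}\binom{ud}{2u}\Big(\frac{ud}{\nu}\Big)^{2u}\le\Big(\frac{e^3Kd^4u}{4\nu}\Big)^u\le\Big(\frac{e^3}{120}\Big)^u.$$
The sum over $1\le u\le t$ is below $1/4$.

Now let $K=2^{d+3}$. Each $\Gamma_i$ avoids a given set of at most $\nu/2$ elements with probability at least $2^{-d}$, so the expected number that avoid it is at least $8\nu$. By Chernoff's bound, fewer than $4\nu$ do so with probability at most $e^{-\nu}$. Thus (3.2) fails with probability at most $(2/e)^\nu<1/4$. ∎

The next lemma borrows from coding theory. Its family consists of the stopping sets [7] of an expander code [14], and its random cover plays the part of a smooth decoder [10] for a batch of positions [9]. The enlargement of $B$ in the proof is a form of the expansion correction used in [2].

**Lemma 3.3.** *For all positive integers $w,b$ there are a set $Y$ of size $360(3w+4)^4b$ and a family $\mathcal E$ of nonempty subsets of $Y$ with the following properties.*

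(i) *Every cover of $\mathcal E$ has at least $|Y|/2$ elements.*

(ii) *For every $B\subseteq Y$ with $|B|\le b$, there is a random set $Q\subseteq Y$ that always covers $\{E\in\mathcal E\mid E\cap B\ne\emptyset\}$ and satisfies $\Pr(j\in Q)\le1/w$ for all $j\in Y$.*

*Proof.* Apply Lemma 3.2 with $d=3w+4$, $K=2$ and $t=3b$, and let $Y$ index the $2\nu$ sets. Let $\mathcal E$ consist of the nonempty $E\subseteq Y$ such that no element lies in exactly one of the sets $\Gamma_j$, $j\in E$.

(i) Suppose $W\subseteq Y$ and $|W|<\nu$. There are more than $\nu$ indices $j\notin W$, so the incidence vectors of their sets $\Gamma_j$ are dependent modulo 2. A nonempty set of these indices whose vectors sum to zero is a member of $\mathcal E$ disjoint from $W$.

(ii) Start with $D=B$. As long as some $j\notin D$ has $|\Gamma_j\cap\Gamma(D)|\ge4$, add it to $D$. After $a$ additions we have $|\Gamma(D)|\le d|D|-4a$. If $a$ reached $b+1$, we would have $|D|\le2b+1\le t$, and (3.1) would give
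$$4(b+1)\le2|D|\le4b+2,$$
which is false. So the process stops with $|D|\le2b$ and

(3.3) $\quad|\Gamma_j\cap\Gamma(D)|\le3$ for all $j\notin D$.

For nonempty $D'\subseteq D$, the number of elements lying in exactly one $\Gamma_j$, $j\in D'$, is at least
$$2|\Gamma(D')|-d|D'|\ge(d-4)|D'|=3w|D'|.$$
Some $\Gamma_j$ with $j\in D'$ therefore contains $3w$ of them. Removing such indices one at a time, we order $D$ as $j_1,j_2,\dots$ so that $\Gamma_{j_a}$ has a subset $H_a$ of size $3w$ disjoint from all $\Gamma_{j_{a'}}$ with $a'>a$. In particular, the sets $H_a$ are pairwise disjoint.

Choose $h_a\in H_a$ uniformly for each $a$, and put
$$Q=\{j\in Y\setminus D\mid h_a\in\Gamma_j\text{ for some }a\}.$$
Only elements of $\Gamma(D)$ are chosen, each with probability at most $1/(3w)$. By (3.3), $\Pr(j\in Q)\le1/w$.

Now let $E\in\mathcal E$ meet $B$, and let $j_a$ be the first member of $D$ in $E$. By the definition of $\mathcal E$, there is $j\in E\setminus\{j_a\}$ with $h_a\in\Gamma_j$. This $j$ is not an earlier member of $D$, by the choice of $a$. It is not a later one, by the choice of $H_a$. Hence $j\in Q$. ∎

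*Proof of Theorem 3.1.* Put
$$d=4g+2,\qquad K=2^{d+3},\qquad \nu=30Kd^4s,\qquad w=8gK.$$
Take sets $\Gamma_1,\dots,\Gamma_{K\nu}\subseteq X:=\{1,\dots,\nu\}$ satisfying (3.1) and (3.2) with $t=s$. Let $(Y_i,\mathcal E_i)$, $i=1,\dots,K\nu$, be copies of the system $(Y,\mathcal E)$ of Lemma 3.3, disjoint from each other and from $X$. The matrix has columns $X\cup\bigcup_iY_i$ and rows
$$\Gamma_i\cup E,\qquad i=1,\dots,K\nu,\quad E\in\mathcal E_i.$$
There are $\nu+K\nu|Y|\le2^{\gamma g}sb$ columns for a suitable absolute constant $\gamma$. There are at most $K\nu2^{|Y|}$ rows, each of size at most $d+|Y|$. This proves the assertions about size. Each $(Y_i,\mathcal E_i)$ is a block with $\mathcal R=\{\Gamma_i\}$.

Define
$$c_j=\begin{cases}1&j\in X\\2/|Y|&j\notin X,\end{cases}\qquad\qquad x^*_j=\begin{cases}1/(4g)&j\in X\\1/w&j\notin X.\end{cases}$$
By (3.2), a cover with at most $\nu/2$ columns in $X$ must cover at least $4\nu$ of the families $\mathcal E_i$. Each costs at least 1, by Lemma 3.3(i). Hence $z_I\ge\nu/2$, whereas
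$$cx^*=\frac{\nu}{4g}+\frac{2K\nu}{w}=\frac{\nu}{2g}.$$
Since $|\Gamma_i|\ge4g$ by (3.1), we have $x^*\in P(A)$. It remains to show that $x^*$ satisfies every $(s,b)$-lifted inequality.

Let $\alpha x\ge\alpha_0$ be such an inequality, obtained using the rows $S$. Let $I$ index the blocks that contain a seed column, so that $|I|\le s$. We form a random set $T$ from three parts.

1. Include every column with $\alpha_j=0$.
2. By (3.1) and Hall's theorem, the sets $\Gamma_i$, $i\in I$, have pairwise disjoint subsets of size $4g$. Include a uniform random element of each subset.
3. For $i\notin I$, Theorem 2.1(i) gives $B^i\subseteq Y_i$ with $|B^i|\le b$ such that every row of $S$ meeting $Y_i$ contains a column of $B^i$ or a column with coefficient zero. Include the random set that Lemma 3.3(ii) provides for $B^i$.

Part 2 covers the rows of the blocks in $I$. Parts 1 and 3 cover all other rows of $S$. Thus $T$ is always a cover of $A_S$, and $\alpha(T)\ge\alpha_0$. Moreover, $\Pr(j\in T)\le x_j^*$ whenever $\alpha_j>0$. Therefore
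$$\alpha x^*\ge\mathbf E\,\alpha(T)\ge\alpha_0.\qquad ∎$$

## 4. Inequalities with Bounded Right-Hand Side

Let $\mathcal C_k$ be the class of valid inequalities for $P_I(A)$ with nonnegative integer coefficients and integer right-hand side at most $k$. Let $z_k$ be the bound obtained by adding $\mathcal C_k$ to $P(A)$. We note that

(4.1) if $y\ge0$ satisfies $\mathcal C_k$, then $z_k\le cy$.

Indeed, let $H=\{j\mid y_j\ge1\}$. If $\alpha x\ge\alpha_0$ is in $\mathcal C_k$, so is $\sum_{j\notin H}\alpha_jx_j\ge\alpha_0-\alpha(H)$. Hence $y$ still satisfies $\mathcal C_k$, which includes the rows of $A$, after its entries are truncated at 1.

**Theorem 4.1.** *Let $s\ge3$. Then $z(s,1)\ge z_3$ for all $A$ and $c$. For even $k\ge4$,*
$$\frac{2k}{k+2}\ \le\ \sup_{A,c}\frac{z_k}{z(s,1)}\ \le\ \frac k3.$$
*In particular, for $k=4$ the supremum equals $4/3$ for every $s\ge3$.*

At right-hand side 4, then, three-variable seeds are as good in the worst case as seeds of any fixed size. The upper bound rests on the following lemma. Its case of right-hand side 2 is essentially [4, Theorem 4.5]. Its case of right-hand side 3 may overlap with [13], which we have not been able to consult.

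**Lemma 4.2.** *A point of $P(A)$ that satisfies all $(3,1)$-lifted inequalities satisfies $\mathcal C_3$.*

*Proof.* Consider $\alpha x\ge k$ in $\mathcal C_3$, and use induction on $k$. For $k=1$ the support of $\alpha$ contains a row, so let $k\in\{2,3\}$. We may assume that no positive coefficient can be decreased by one. Then every column with a positive coefficient lies in a cover of weight $k$. Put $J_i=\{j\mid\alpha_j=i\}$.

Choose a minimal $S$ such that the inequality is valid for $P_I(A_S)$. For each row $R$ of $S$ there is a set $T_R$, of weight at most $k-1$, that misses $R$ and meets every other row of $S$. It follows that no row of $S$ meets $J_0$. We place $J_0$ in $N_0$ and disregard it from now on.

Let $C$ be a set of at most three columns that contains a tight cover. Call a column *reached* if it lies in $C$, or in a tight cover whose other columns have already been reached. If all columns are reached, then (L1) and (L2) hold with $\bar x=0$ and the order of reaching, so the inequality is $(3,1)$-lifted. It suffices to reach $J_1$, because a tight cover has at most one column outside $J_1$. Also, every column of $J_1$ lies in a row of $S$, since it is needed in a tight cover.

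*Case 1: some row of $S$ avoids $J_1$.* For $k=2$, twice this row implies the inequality. For $k=3$, the inequality is the sum of the valid inequalities $x(J_2\cup J_3)\ge1$ and $x(J_1\cup J_2)+2x(J_3)\ge2$.

In the remaining cases every row $R$ of $S$ meets $J_1$. Then $T_R$ has weight $k-1$, and $T_R\cup\{j\}$ is tight for each $j\in R\cap J_1$.

*Case 2: $T_{R_0}\subseteq J_1$ for some $R_0$.* This always holds for $k=2$. Take $C=T_{R_0}\cup\{j\}$ with $j\in R_0\cap J_1$. All of $R_0\cap J_1$ is reached. For $R\ne R_0$, the set $T_R$ is a single column or a pair in $J_1$ meeting $R_0$, so it has at most one unreached column. The cover $C$ contains a column of $R\cap J_1$. Hence $T_R$ is reached, and then all of $R\cap J_1$.

*Case 3: $k=3$ and every $T_R$ is a single column of $J_2$.* Consider the components of the hypergraph on $J_1$ with edges $R\cap J_1$, $R\in S$. Once one column of a component is reached, the whole component is reached. If there are at most two components, let $C$ be a tight pair $T_R\cup\{j\}$ together with a column of the other component, if there is one.

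Otherwise divide the components into three nonempty classes. Each row of $S$ belongs to one class. Each column of $J_2$ misses a row of $S$, and we assign it to the class of one such row. For $a=1,2,3$, let $U_a$ be the set of columns of $J_1\cup J_2$ not in class $a$, and consider

(4.2) $\quad x(U_a)+2x(J_2\setminus U_a)+2x(J_3)\ge2.$

This inequality clearly holds for a cover that contains a column with coefficient 2 in (4.2), or two columns of $J_2$. If the only column of a cover outside $J_1$ lies in $J_2\cap U_a$, the cover also needs a column of $J_1$ from the same class. A cover inside $J_1$ needs a column from each class. So (4.2) is valid, and its three instances sum to $2\alpha x\ge6$. ∎

*Proof of Theorem 4.1.* Let $x$ attain $z(s,1)$. By Lemma 4.2, $x$ satisfies $\mathcal C_3$. Hence $\alpha x\ge\min\{3,\alpha_0\}$ for every inequality $\alpha x\ge\alpha_0$ of $\mathcal C_k$. Thus $(k/3)x$ satisfies $\mathcal C_k$, and (4.1) gives the upper bound.

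For the lower bound, let $k=2w$, $t>s$ and $q>w$. Take $X=\{1,\dots,t\}$ and disjoint sets $Y_1,\dots,Y_t$ of $q$ further columns each. The rows are
$$(X\setminus\{i\})\cup E,\qquad E\subseteq Y_i,\quad|E|=q-w+1,\quad i=1,\dots,t.$$
Let $c_j=w$ on $X$ and $c_j=1$ elsewhere. A cover contains two columns of $X$, or a column $i\in X$ and $w$ columns of $Y_i$, or $w$ columns of every $Y_i$. So $cx\ge k$ belongs to $\mathcal C_k$, and $z_k\ge k$.

Put $\eta=1/(t-s)$. Let $x^*_j=\eta$ on $X$ and $x^*_j=\eta/(q-w+1)$ elsewhere. Every row has sum $t\eta\ge1$, so $x^*\in P(A)$.

Let $\alpha x\ge\alpha_0$ be $(s,1)$-lifted using the rows $S$. For a block $Y_i$ without seed columns, let $v_i$ be as in Theorem 2.1. Column $i$ together with a cheapest cover of the remaining family on $Y_i$ covers $A_S$, so $\alpha_i+v_i\ge\alpha_0$. There are at least $t-s$ such blocks. Summing over them and using Theorem 2.1(ii), we get
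$$\alpha x^*\ge\sum_i\eta(\alpha_i+v_i)\ge\alpha_0.$$
Therefore
$$z(s,1)\le cx^*=\frac{t}{t-s}\Big(w+\frac{q}{q-w+1}\Big).$$
As $t$ and $q$ grow, the right-hand side tends to $w+1=(k+2)/2$. ∎

## 5. The Value of Row Deletion at Right-Hand Side 2

Let $z^0(s)$ be defined like $z(s,1)$, but with $S=M$ required. With row deletion, three-variable seeds give a bound of at least $z_2$. Without it, almost half of $z_2$ can be lost.

**Theorem 5.1.** *Fix $s\ge2$. As $m\to\infty$, the supremum of $z_2/z^0(s)$ over all matrices with at most $m$ rows and all $c>0$ is*
$$2-\Theta\Big(\frac{\log\log m}{\log m}\Big).$$

The upper bound removes the components of the 2-cover graph of [3, 4] one at a time. A similar reduction is used for clean tangled clutters in [1].

*Proof.* For the lower bound, let $d$ be the largest integer with $d^d\le m$, and assume $d>s$. Take disjoint sets $Y_1,\dots,Y_d$ of $d$ columns each, with unit costs. The rows are the $d^d$ sets that omit exactly one column from each $Y_i$. No single column is a cover, so $z_2\ge2$.

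Each $Y_i$ is a block whose family consists of its subsets of size $d-1$, and any cover of that family covers $A$. Let $x^*_j=1/((d-s)(d-1))$ for all $j$, so that $x^*\in P(A)$. Let $\alpha x\ge\alpha_0$ be $(s,1)$-lifted with $S=M$. By Theorem 2.1(ii), each block without seed columns contributes at least $\alpha_0/(d-s)$ to $\alpha x^*$. There are at least $d-s$ such blocks, so $\alpha x^*\ge\alpha_0$. Thus $z^0(s)\le x^*(N)=1+O(1/d)$, where $d=\Theta(\log m/\log\log m)$.

For the upper bound, let $h$ be the least positive integer with $(4h)^h>m$, and put $\varepsilon=1/(6h)$. Let $x^*$ attain $z^0(s)$. We claim that $\alpha x^*>1+\varepsilon$ for every inequality $\alpha x\ge2$ of $\mathcal C_2$. By (4.1), this gives $z_2\le2z^0(s)/(1+\varepsilon)$, as required.

Suppose that $\alpha x^*\le1+\varepsilon$. We may assume that no positive coefficient can be decreased by one. Define $J_0,J_1,J_2$ as before, and put $V=J_1\cup J_2$. For $J\supseteq J_0$, let $M(J)$ be the set of rows avoiding $J$. By validity $M(J_0)$ is nonempty, and each of its rows $R$ lies in $V$ and has $x^*(R)\ge1$. Hence

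(5.1) $\quad x^*(V\setminus R)\le\varepsilon$ for all $R\in M(J_0)$, and $\ x^*(J_1)=2x^*(V)-\alpha x^*\ge1-\varepsilon$.

Let $G(J)$ be the graph whose edges are the pairs of columns that cover $M(J)$ while neither column does so alone. Its vertex set $V(J)\subseteq V$ consists of the ends of these edges. Since no coefficient can be decreased, $V(J_0)\supseteq J_1$.

Every component $C$ of $G(J)$ has $x^*(C)\le2\varepsilon$. To see this, take an edge $\{p,q\}$ of $C$, and use the seed $x_p+x_q\ge2$ with $N_0=J\cup\{p,q\}$ and $\bar x=0$. Lift the other columns of $C$ first, each after one of its neighbours. They all receive coefficient 1, and later columns receive at most 2. Since $x^*$ satisfies the resulting inequality,
$$2\le x^*(C)+2x^*(V\setminus C)\le2(1+\varepsilon)-x^*(C).$$

Now suppose $x^*(V(J))\ge2/3$. Average over the columns of $V(J)$ with weights $x^*_j$. By (5.1), some $j\in V(J)$ satisfies
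$$1\le|M(J\cup\{j\})|\le\frac{\varepsilon}{2/3}\,|M(J)|=\frac{|M(J)|}{4h}.$$
Let $\{p,q\}$ be an edge of $G(J)$ outside the component of $j$. Neither $\{j,p\}$ nor $\{j,q\}$ covers $M(J)$, so $\{p,q\}$ is still an edge of $G(J\cup\{j\})$. Adding $j$ to $J$ therefore decreases $x^*(V(J))$ by at most $2\varepsilon$.

Starting from $J_0$, we can perform this step $h$ times, since $1-\varepsilon-2\varepsilon(h-1)\ge2/3$. It follows that $m\ge(4h)^h$, contrary to the choice of $h$. ∎
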